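\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Sharp weak Poincar\'e inequalities for multi-component deterministic-scan Metropolis-within-Gibbs samplers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the worst-case convergence rate of a deterministic-scan Metropolis-within-Gibbs sampler, given weak Poincar\'e inequalities for the exact Gibbs sampler and for the conditional kernels. For two components, Gao, Roberts and Wang obtained a bound that composes the rate functions of the conditional kernels. We replace the composition by an infimal convolution, allow any number of components, and remove the assumptions of reversibility and positivity. Polynomial rates then depend on the conditional kernels only through the slowest one. We construct matching examples for all rate functions and every number of components. We also give bounds that need only a convergence rate for the exact sampler. For a Normal--inverse-gamma example, the previous bound $O(n^{-1/14})$ is replaced by the exact order $n^{-1/2}$.
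\end{abstract}

\section{Introduction}
\subsection{Motivation}
A Gibbs sampler explores a distribution on a product space by redrawing one component at a time from its full conditional \cite{GS}. When these draws are unavailable, each is replaced by one step of a Markov kernel that preserves the conditional. The result is a \textit{Metropolis-within-Gibbs} (MwG) sampler, and one would like to know how much the replacement slows convergence.

Two features of practical implementations make this question hard. The components are usually visited in a fixed order, so the chain is nonreversible. Moreover, the conditional kernels often deteriorate as the other components move into the tails, so there may be no spectral gap.

Gao, Roberts and Wang \cite{GRW} handled both features with \textit{weak Poincar\'e inequalities} (WPIs). A WPI is described by a convex function $K^*$, and a larger function means faster convergence. Suppose that there are two components, that the exact sampler has the function $K_0^*$, and that the conditional kernels are reversible and positive, with averaged functions $K_1^*$ and $K_2^*$. Their main result \cite[Theorem 3.1]{GRW} gives the MwG sampler the function
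\begin{equation}\label{eq:old}
v\mapsto 2K_1^*\Big(K_2^*\big(\tfrac12K_0^*(v/4)\big)\Big).
\end{equation}
The losses due to the two kernels compound in \eqref{eq:old}. In addition, the proof can only replace an update at one end of the sweep, so it does not extend to three components \cite[Remark 3.9]{GRW}. Our purpose is to find the correct form of the bound, for any number of components.

\subsection{Main result and structure}
Theorem~\ref{thm:main} shows that a sampler with $d$ components satisfies a WPI with
\begin{equation}\label{eq:new}
\begin{split}
K^*(v)&:=K_H^*\big(\tfrac14K_0^*(v)\big),\\
K_H^*(w)&:=\min\Big\{\sum_{i=1}^dK_i^*(w_i):\ w_i\geqslant0,\ \sum_{i=1}^dw_i=w\Big\}.
\end{split}
\end{equation}
The constant does not depend on $d$, and the conditional kernels need not be reversible or positive. For $d=2$, the function \eqref{eq:new} is at least \eqref{eq:old} at every point. If, for instance, all three inputs correspond to the rate $n^{-1}$, then \eqref{eq:old} gives $n^{-1/7}$ and \eqref{eq:new} gives $n^{-1/3}$.

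Theorem~\ref{thm:sharp} shows that only universal constants are left to improve. For every $d\geqslant2$ and all suitably normalized $K_0^*,\dots,K_d^*$, a single sampler attains the resulting convergence bound at all times, up to such constants.

We also weaken the hypotheses. Theorem~\ref{thm:rate} replaces the WPI for the exact sampler by its convergence rate. For reversible conditional kernels, Theorem~\ref{thm:rates} is stated entirely in terms of convergence rates.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:comp} proves the upper bounds, and Section~\ref{sec:opt} treats their optimality. Section~\ref{sec:nig} finds the exact rate in an example from \cite{GRW}. The proofs for the last two sections are in the appendix.

\subsection{Related work}
WPIs are due to R\"ockner and Wang \cite{RW}, and we use the discrete-time theory of Andrieu, Lee, Power and Wang \cite{ALPW}. The idea of averaging conditional WPIs appears in \cite{PRSW,Qin,GRW}. Random-scan MwG samplers are compared with exact samplers in \cite{QJW,ARZ}.

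For deterministic scans with many components, Kwon, Jones and Qin \cite{KJQ} and Kwon \cite{Kwon} compare spectral gaps with those of random scans, extending results for exact samplers \cite{CLM,GM}. Their lower bounds on the deterministic-scan gap assume that the conditional kernels contract uniformly, which excludes the subgeometric conditional behaviour studied here. To our knowledge, \eqref{eq:old} is the best previous general bound without such an assumption when every update is inexact.

Our basic estimate, Lemma~\ref{lem:key}, extends the quantum union bound of J.~Gao \cite{Gao,OV}, which is the case where every inexact update is the identity. The relevance of that bound to Gibbs sampling is noted in \cite{Kwon}. Telescoping squared norms along a sweep is standard, both for samplers \cite{GRW,KJQ} and for subspace correction methods \cite{XZ}. Poincar\'e inequalities over several steps of a nonreversible chain are used in \cite{Paulin,Dubail}.

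\section{Preliminaries}\label{sec:prelim}
\subsection{Markov chain theory}
Let $T$ be a Markov kernel with invariant probability measure $\mu$, and let $T^*$ be its adjoint on $\mathrm L^2(\mu)$. Its Dirichlet form is $\E_\mu(T,f):=\langle(I-T)f,f\rangle_\mu$, so that
\[
\E_\mu(T^*T,f)=\|f\|_\mu^2-\|Tf\|_\mu^2 .
\]
A reversible $T$ is \textit{positive} if $\langle Tf,f\rangle_\mu\geqslant0$ for all $f$. In that case $\E_\mu(T^*T,f)\geqslant\E_\mu(T,f)$.

We write $\|f\|_\osc:=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$, and omit the measure from the notation when it is the target $\Pi$. Let
\[
\U:=\{f:\ \Pi(f)=0,\ \|f\|_\osc\leqslant1\},\qquad \gamma_T(n):=\sup_{f\in\U}\|T^nf\|^2 .
\]
Every $\Pi$-invariant kernel maps $\U$ into itself, and $\|f\|^2\leqslant1/4$ on $\U$. We call $\gamma_T$ the \textit{convergence rate} of $T$.

\subsection{Weak Poincar\'e inequalities}
A function $K^*$ on $[0,1/4]$ is \textit{admissible} if it is continuous and convex, with $0<K^*(v)\leqslant v$ for $v>0$. Then $K^*(0)=0$, and both $K^*(v)$ and $K^*(v)/v$ are nondecreasing. If $K_0^*,\dots,K_d^*$ are admissible, so are the two functions in \eqref{eq:new}.

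\begin{definition}
A $\mu$-invariant kernel $S$ satisfies a WPI with a nonincreasing function $\beta:(0,\infty)\to[0,1/4]$, tending to zero at infinity, if for all bounded $f$,
\[
\Var_\mu(f)\leqslant s\,\E_\mu(S,f)+\beta(s)\|f\|_\osc^2,\qquad s>0 .
\]
An admissible $K^*$ is \emph{subordinate} to $\beta$ if $K^*(v)\leqslant\sup_{s>0}(v-\beta(s))/s$ on $(0,1/4]$. A $\Pi$-invariant kernel $S$ satisfies the $K^*$-WPI if $K^*(\|f\|^2)\leqslant\E(S,f)$ for all $f\in\U$.
\end{definition}

The supremum above is the convex conjugate of $u\mapsto u\beta(1/u)$ used in \cite{ALPW,GRW}. A WPI with $\beta$ implies the $K^*$-WPI for every subordinate $K^*$. One such function is $\sup_{s\geqslant1}(v-\beta(s))_+/s$.

For admissible $K^*$, the function $F(x):=\int_x^{1/4}\mathrm dv/K^*(v)$ is a decreasing bijection from $(0,1/4]$ to $[0,\infty)$, and
\begin{equation}\label{eq:F}
F(v')-F(v)\geqslant\frac{v-v'}{K^*(v)},\qquad 0<v'\leqslant v\leqslant\tfrac14 .
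\end{equation}
Hence a $K^*$-WPI for $T^*T$ gives $\gamma_T(n)\leqslant F^{-1}(n)$, which is \cite[Theorem 8]{ALPW}.

\subsection{Multi-component Gibbs samplers}
Let $\Pi$ be a probability measure on a product $\mathcal X_1\times\dots\times\mathcal X_d$ of Polish spaces. Write $x_{-i}$ for the components other than the $i$th, and $\Pi_{-i}$ for their law. The kernel $G_i$ redraws $x_i$ from $\Pi(\cdot|x_{-i})$. The kernel $H_i$ instead moves $x_i$ by a kernel $H_{i|x_{-i}}$ that preserves $\Pi(\cdot|x_{-i})$ and depends measurably on $x_{-i}$. On $\mathrm L^2(\Pi)$, the operator $G_i$ is an orthogonal projection, $H_i$ is a contraction, and
\begin{equation}\label{eq:GH}
G_iH_i=H_iG_i=G_i .
\end{equation}
The deterministic-scan Gibbs (DG) sampler and the MwG sampler are, respectively,
\[
P:=G_1\cdots G_d,\qquad Q:=H_1\cdots H_d .
\]

\section{Comparison results for DG and MwG sampling}\label{sec:comp}
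\subsection{MwG sampler with $d$ intractable conditionals}
The argument has three steps. We first lift the conditional WPIs to the joint space (Lemma~\ref{lem:lift}). We then apply the exact and inexact updates to the same function and follow the difference (Lemma~\ref{lem:key}). This lets us replace all the updates at once, over any number of sweeps (Proposition~\ref{prop:comp}).

\begin{assumption}\label{as:H}
For each $i$ and $\Pi_{-i}$-almost every $x_{-i}$, the kernel $H_{i|x_{-i}}^*H_{i|x_{-i}}$ satisfies a WPI with a function $\beta_i(\cdot,x_{-i})$, measurable in $x_{-i}$. The admissible function $K_i^*$ is subordinate to $\beta_i(s):=\int\beta_i(s,x_{-i})\,\Pi_{-i}(\mathrm dx_{-i})$.
\end{assumption}

\begin{assumption}\label{as:P}
The kernel $P^*P$ satisfies the $K_0^*$-WPI for an admissible $K_0^*$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:H} and~\ref{as:P}, the kernel $Q^*Q$ satisfies the $K^*$-WPI with $K^*(v)=K_H^*(K_0^*(v)/4)$, as in \eqref{eq:new}. Consequently, $\gamma_Q(n)\leqslant F^{-1}(n)$ for all $n$, where $F$ corresponds to $K^*$.
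\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 3.1]{GRW}, constants included. A WPI for a reversible positive kernel $H$ implies the same WPI for $H^*H$, so the hypotheses there imply ours. For $d=2$, the function $\varphi:=K_1^*\circ K_2^*$ is convex and at most $\min\{K_1^*,K_2^*\}$. Hence $K_H^*(w)\geqslant2\varphi(w/2)$. Since also $K_0^*(v)/4\geqslant K_0^*(v/4)$, the function \eqref{eq:new} is at least \eqref{eq:old}.
\end{remark}

The first step is the averaging argument of \cite{PRSW} and \cite[Lemma 3.2]{GRW}.

\begin{lemma}\label{lem:lift}
Under Assumption~\ref{as:H}, for bounded $f$ and $s>0$,
\[
\|(I-G_i)f\|^2\leqslant s\big(\|f\|^2-\|H_if\|^2\big)+\beta_i(s)\|f\|_\osc^2 .
\]
In particular, $K_i^*\big(\|(I-G_i)f\|^2\big)\leqslant\|f\|^2-\|H_if\|^2$ for $f\in\U$.
\end{lemma}
\begin{proof}
Almost every section $f(\cdot,x_{-i})$ has oscillation at most $\|f\|_\osc$. Apply the conditional WPI to it and integrate against $\Pi_{-i}$. Optimizing over $s$ gives the second claim.
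\end{proof}

\begin{lemma}\label{lem:key}
Let $i_1,\dots,i_N$ be any indices and let $f\in\mathrm L^2(\Pi)$. Put $f_0=g_0=f$, $f_t=H_{i_t}f_{t-1}$, $g_t=G_{i_t}g_{t-1}$, and
\[
A:=\sum_{t=1}^N\|(I-G_{i_t})f_{t-1}\|^2,\qquad B:=\sum_{t=1}^N\|(I-G_{i_t})f_t\|^2 .
\]
Then
\[
\|f\|^2-\|f_N\|^2=A-B,\qquad \|f\|^2-\|g_N\|^2\leqslant\big(\sqrt A+\sqrt B\big)^2\leqslant4A .
\]
\end{lemma}
\begin{proof}
Fix $t$, write $G=G_{i_t}$, and set
\[
e_t:=(I-G)f_{t-1},\qquad r_t:=(I-G)f_t,\qquad c_t:=(I-G)g_{t-1}.
\]
By \eqref{eq:GH} we have $Gf_t=Gf_{t-1}$, so Pythagoras' theorem gives
\[
\|f_{t-1}\|^2-\|f_t\|^2=\|e_t\|^2-\|r_t\|^2,\qquad \|g_{t-1}\|^2-\|g_t\|^2=\|c_t\|^2 .
\]
Summing the first identity proves the first claim, and hence $B\leqslant A$.

Now let $\delta_t:=f_t-g_t$. Then $G\delta_t=G\delta_{t-1}$, while $(I-G)\delta_t=r_t$ and $(I-G)\delta_{t-1}=e_t-c_t$. Therefore
\[
\|\delta_t\|^2-\|\delta_{t-1}\|^2=\|r_t\|^2-\|e_t-c_t\|^2 .
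\]
As $\delta_0=0$, summing yields $\sum_t\|e_t-c_t\|^2=B-\|\delta_N\|^2\leqslant B$. The triangle inequality in $\mathrm L^2(\Pi)^N$ now gives $\|f\|^2-\|g_N\|^2=\sum_t\|c_t\|^2\leqslant(\sqrt A+\sqrt B)^2$.
\end{proof}

\begin{proposition}\label{prop:comp}
Under Assumption~\ref{as:H}, for all $f\in\U$ and $m\geqslant1$,
\begin{equation}\label{eq:msweeps}
\|f\|^2-\|Q^mf\|^2\geqslant m\,K_H^*\left(\frac{\|f\|^2-\|P^mf\|^2}{4m}\right).
\end{equation}
Moreover, for bounded $f$ and $s>0$,
\begin{equation}\label{eq:relative}
\E(P^*P,f)\leqslant4s\,\E(Q^*Q,f)+4\sum_{i=1}^d\beta_i(s)\,\|f\|_\osc^2 .
\end{equation}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:key} to the sequence $d,d-1,\dots,1$ repeated $m$ times, so that $f_N=Q^mf$ and $g_N=P^mf$. Every $f_t$ lies in $\U$. Let $w_i:=m^{-1}\sum_{t:\,i_t=i}\|e_t\|^2\in[0,1/4]$. By Lemma~\ref{lem:lift} and Jensen's inequality,
\[
\|f\|^2-\|Q^mf\|^2\geqslant\sum_tK_{i_t}^*(\|e_t\|^2)\geqslant m\sum_iK_i^*(w_i).
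\]
By Lemma~\ref{lem:key}, $\sum_iw_i=A/m$ is at least the argument of $K_H^*$ in \eqref{eq:msweeps}. Decreasing the $w_i$ until equality holds proves \eqref{eq:msweeps}.

For \eqref{eq:relative}, take $m=1$ and bound each term of $4A$ by the first inequality of Lemma~\ref{lem:lift}, using $\|f_{t-1}\|_\osc\leqslant\|f\|_\osc$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $m=1$ in \eqref{eq:msweeps} and insert $\|f\|^2-\|Pf\|^2\geqslant K_0^*(\|f\|^2)$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:relative} compares the two Dirichlet forms directly, with no assumption on $P$. The method of \cite{GRW} does not give such a comparison when the second update is inexact; see Remark 3.4 there.
\end{remark}

\subsection{MwG sampler under assumptions on convergence rates}
The rate of the exact sampler may come from a coupling or a drift condition. For a general nonreversible kernel $T$, a convergence rate does not yield a WPI for $T^*T$. Because the constant in Lemma~\ref{lem:key} does not depend on $N$, we do not need one.

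\begin{theorem}\label{thm:rate}
Suppose that Assumption~\ref{as:H} holds and that $\gamma_P(m)\to0$. Set
\[
K_0^*(v):=\max_{m\geqslant1}\frac{(v-\gamma_P(m))_+}{m},
\]
and let $F$ correspond to the function $K^*$ in \eqref{eq:new}. Then $\gamma_Q(n)\leqslant\frac43F^{-1}(n)$ for all $n$.
\end{theorem}
\begin{proof}
The maximum is attained, and $K_0^*$ is admissible. Fix $f\in\U$, put $v_l:=\|Q^lf\|^2$, and assume $v_n>0$. Let $l$ be the largest integer in $\{0,\dots,n\}$ with $F(v_l)\geqslant l$, and let $m$ attain the maximum defining $K_0^*(v_l)$.

Applying \eqref{eq:msweeps} to $Q^lf$ gives $v_l-v_{l+m}\geqslant mK^*(v_l)$. If $l+m\leqslant n$, then \eqref{eq:F} gives $F(v_{l+m})\geqslant l+m$, contradicting the choice of $l$. Hence $l+m>n$.

Finally, $mK^*(v_l)\leqslant mK_0^*(v_l)/4\leqslant v_l/4$. By \eqref{eq:F}, it follows that $F(3v_l/4)\geqslant l+m>n$. Thus $v_n\leqslant v_l\leqslant\frac43F^{-1}(n)$.
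\end{proof}

\begin{corollary}\label{cor:poly}
Let $a,b>0$, and suppose that Assumption~\ref{as:H} holds with $\beta_i(s)=O(s^{-b})$ for every $i$.
\begin{enumerate}
\item If $\gamma_P(n)=O(n^{-a})$, then $\gamma_Q(n)=O\big(n^{-ab/(a+b+1)}\big)$.
\item If $\E(P^*P,f)\geqslant c\Var(f)$ for some $c>0$ and all $f$, then $\gamma_Q(n)=O(n^{-b})$.
\end{enumerate}
\end{corollary}
\begin{proof}
Choosing $s$ of order $v^{-1/b}$ shows that a small multiple of $v^{1+1/b}$ is subordinate to each $\beta_i$. With this choice, $K_H^*(w)\geqslant\min_iK_i^*(w/d)\gtrsim w^{1+1/b}$. Similarly, $K_0^*(v)\gtrsim v^{1+1/a}$ in the first case, and we may take $K_0^*$ linear in the second. A bound $K^*(v)\gtrsim v^{1+1/p}$ gives $F^{-1}(n)=O(n^{-p})$. Apply Theorems~\ref{thm:rate} and~\ref{thm:main}, respectively.
\end{proof}

For reversible conditional kernels, Assumption~\ref{as:H} can be replaced by a rate as well. Define
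\[
\gamma_H(k):=\sum_{i=1}^d\,\sup_{f\in\U}\|H_i^kf-G_if\|^2 .
\]
The proof below uses spectral interpolation, as does the converse to the WPI in \cite{RW}.

\begin{theorem}\label{thm:rates}
If every $H_i$ is reversible, then for all integers $j,k,m\geqslant1$,
\[
\gamma_Q(jm)\leqslant\gamma_P(m)+\tfrac14\big(16\,m\,\gamma_H(k)\big)^{1-(1-1/(4k))^j}.
\]
\end{theorem}
\begin{proof}
Let $f\in\U$, and use the notation from the proof of Proposition~\ref{prop:comp}. With $H=H_{i_t}$, we have $r_t=He_t$ and $H^ke_t=(H^k-G_{i_t})f_{t-1}$. The spectral theorem and H\"older's inequality give $\|He_t\|^2\leqslant\|e_t\|^{2(1-1/k)}\|H^ke_t\|^{2/k}$. Summing, with H\"older's inequality again, we get
\[
B\leqslant A^{1-1/k}\big(m\gamma_H(k)\big)^{1/k}.
\]
Put $y:=\|f\|^2-\gamma_P(m)$, $y':=\|Q^mf\|^2-\gamma_P(m)$ and $\eta:=4m\gamma_H(k)$. Suppose that $y>0$. Lemma~\ref{lem:key} gives $y\leqslant(\sqrt A+\sqrt B)^2\leqslant4A$. So $\rho:=\sqrt{B/A}\in[0,1]$ satisfies $\rho^2\leqslant(\eta/y)^{1/k}$, and
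\[
y-y'=A-B=\frac{1-\rho}{1+\rho}\big(\sqrt A+\sqrt B\big)^2\geqslant\frac{1-\rho}{1+\rho}\,y .
\]
Since $2\rho/(1+\rho)\leqslant\sqrt\rho$, we obtain $y'_+\leqslant\eta^{1/(4k)}\,y_+^{1-1/(4k)}$. This also holds when $y\leqslant0$, because $y'\leqslant y$. Iterating $j$ times from $y\leqslant1/4$ proves the claim.
\end{proof}

\begin{remark}
Suppose that $\gamma_P(m)\leqslant\varepsilon$ and $\gamma_H(k)\leqslant\varepsilon/m$, with $0<\varepsilon<1/e$. Then Theorem~\ref{thm:rates} gives $\gamma_Q(n)\leqslant12\varepsilon$ for all $n\geqslant m\lceil4k\log\log(1/\varepsilon)\rceil$.
\end{remark}

\section{Optimality of the comparison}\label{sec:opt}
The bound \eqref{eq:new} still contains one composition, and it deteriorates when many conditional kernels are slow at once. Both features are unavoidable.

\begin{theorem}\label{thm:sharp}
Let $d\geqslant2$, and let $K_0^*,\dots,K_d^*$ be admissible with $K_i^*(v)\leqslant2^{-12}v$ for $0\leqslant i\leqslant d$. There are a target $\Pi$ on $\mathbb Z^d$ and reversible positive conditional kernels that satisfy Assumptions~\ref{as:H} and~\ref{as:P} with these functions, such that
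\[
2^{-22}F^{-1}(2^{22}n)\leqslant\gamma_Q(n)\leqslant F^{-1}(n)\qquad\text{for all }n\geqslant1 ,
\]
where $F$ corresponds to the function $K^*$ in \eqref{eq:new}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

The target consists of a sequence of traps of geometrically decreasing mass. Under the exact sampler, a trap of mass of order $v$ is left through $d$ routes, one for each component, with total flow of order $K_0^*(v)$. The flow is divided as in the minimum in \eqref{eq:new}, and $H_i$ slows the $i$th route as much as $K_i^*$ permits. The conditional WPIs hold for $H_{i|x_{-i}}$ itself, so the stronger hypotheses of \cite{GRW} allow no better bound.

\begin{remark}
The normalization affects only constants. Multiplying all the $K_i^*$ by $c=2^{-12}$ replaces $K^*$ by a function between $K^*(c^2\,\cdot)$ and $K^*$. It therefore replaces $F^{-1}(n)$ by a quantity between $F^{-1}(n)$ and $c^{-2}F^{-1}(c^2n)$. Taking the $K_i^*$ to be powers shows that both exponents in Corollary~\ref{cor:poly} are optimal for every $d\geqslant2$.
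\end{remark}

The exponent in Theorem~\ref{thm:rates} has the form $1-e^{-\Theta(j/k)}$. This form is also necessary, already for $m=1$ and a product target. In particular, the exponent cannot be replaced by $1$.

\begin{proposition}\label{prop:exponent}
Fix $k\geqslant2$ and $j\geqslant1$. For every sufficiently small $\varepsilon>0$, there is a finite two-component sampler with reversible positive conditional kernels such that
\[
\gamma_P(1)=0,\qquad\gamma_H(k)\leqslant2j\varepsilon,\qquad\gamma_Q(j)\geqslant4^{-4j-1}\,\varepsilon^{1-\frac12(1-1/k)^{2j}} .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

\section{Example: Normal--inverse-gamma distribution}\label{sec:nig}
For $\theta>0$, consider the target of \cite[Section 5]{GRW},
\[
\Pi(\mathrm d\tau,\mathrm d\xi)\propto\exp\{-\tau(\theta+\xi^2/2)\}\,\mathrm d\tau\,\mathrm d\xi,\qquad\tau>0,\ \xi\in\mathbb R .
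\]
Here $\tau|\xi$ is exponential with rate $\theta+\xi^2/2$, and $\xi|\tau\sim\mathcal N(0,1/\tau)$. Marginally, $\xi$ is Cauchy and $\tau\sim\Gamma(1/2,\theta)$. Let $H_1$ and $H_2$ be Random Walk Metropolis (RWM) updates of $\tau$ and $\xi$, with Gaussian increments of fixed standard deviations $\sigma_1$ and $\sigma_2$.

For $\sigma_1=\sigma_2=\sigma$, \cite[Theorem 5.2]{GRW} gives $\gamma_Q(n)=O(n^{-1/14})$ when $\theta>\sigma^2$, and $O(n^{-\theta/(4\theta+10\sigma^2)})$ otherwise. The true exponent does not depend on the parameters.

\begin{lemma}\label{lem:gaps}
There is $c=c(\theta,\sigma_1,\sigma_2)>0$ such that the spectral gaps of $H_{1|\xi}$ and $H_{2|\tau}$ are at least $c/(\theta+\xi^2/2)$ and $c\min\{\tau,\tau^{-1/2}\}$, respectively.
\end{lemma}

\begin{theorem}\label{thm:nig}
For all $\theta,\sigma_1,\sigma_2>0$, there are constants $c,C>0$ such that
\[
c\,n^{-1/2}\leqslant\gamma_Q(n)\leqslant C\,n^{-1/2}\qquad\text{for all }n\geqslant1 .
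\]
\end{theorem}

Both results are proved in Appendix~\ref{app:nig}. Part of the gain is due to Lemma~\ref{lem:gaps}, which is sharper than the estimates in \cite{GRW}. Even with this lemma, however, \eqref{eq:old} gives only $n^{-1/8}$. The exponent $1/2$ was previously known when $\tau$ is drawn exactly and $\theta>\sigma_2^2$ \cite[Corollary 5.1]{GRW}.

\appendix
\section{Notation}
\begin{itemize}
\item We write $x_+:=\max\{x,0\}$, and $\one$ denotes an indicator.
\item The relation $g\gtrsim h$ means that $g\geqslant ch$ for a constant $c>0$ not depending on the argument.
\item For a discrete target, a \textit{line in direction $i$} is the set of points of the support that share a given value of $x_{-i}$. Thus $G_i$ averages over the lines in direction $i$.
\end{itemize}

\section{Technical proofs}
\subsection{Proofs for Section~\ref{sec:opt}}\label{app:opt}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
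Once the assumptions are verified, the upper bound is Theorem~\ref{thm:main}. Put $\kappa:=2^{-16}$. For $j\geqslant1$, let $v_j:=4^{-j}$ and $w_j:=K_0^*(v_j)/4$. Convexity gives $w_{j+1}\leqslant w_j/4$.

\medskip\noindent\textit{Step 1: dividing the flow.}
We choose minimizers $(w_{j,i})_{i\leqslant d}$ for $K_H^*(w_j)$ that are nonincreasing in $j$. Given level $j$, pick among the minimizers at level $j+1$ one that minimizes $\sum_i(w_{j+1,i}-w_{j,i})_+$. This is possible by compactness.

Suppose that $w_{j+1,i}>w_{j,i}$ for some $i$. Then $w_{j+1,l}<w_{j,l}$ for some $l$. Move a small amount from $i$ to $l$ at level $j+1$, and the same amount from $l$ to $i$ at level $j$. By convexity the sum of the two costs does not increase, so both new vectors are minimizers. This contradicts the choice at level $j+1$.

Set $u_{j,i}:=(w_{j,i}-w_{j+1,i})/4\geqslant0$ for $j\geqslant1$, $u_{0,i}:=0$, and $u_j:=\sum_iu_{j,i}$. For $j\geqslant1$,
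\begin{equation}\label{eq:u}
u_j\geqslant\tfrac3{64}K_0^*(v_j),\qquad\sum_{l\geqslant j}u_{l,i}=\frac{w_{j,i}}4,\qquad\sum_{l\geqslant j}u_l=\frac{w_j}4\leqslant\kappa v_j .
\end{equation}

\medskip\noindent\textit{Step 2: the target.}
Write points of $\mathbb Z^d$ as $(x_1,x_2,z)$, omitting $z$ if $d=2$. For $i\geqslant3$, let $\mathbf e_i$ be the unit vector of coordinate $i$. Let $a_j:=(j,j,0)$ for $j\geqslant0$. For $j\geqslant1$, join $a_j$ to $a_{j-1}$ by the paths
\begin{align*}
\Gamma_{j,1}&:\ a_j,\ (-j,j,0),\ (-j,j-1,0),\ a_{j-1},\\
\Gamma_{j,2}&:\ a_j,\ (j,-j,0),\ (j-1,-j,0),\ a_{j-1},\\
\Gamma_{j,i}&:\ a_j,\ (j,j,j\mathbf e_i),\ (j-1,j,j\mathbf e_i),\ (j-1,j-1,j\mathbf e_i),\ a_{j-1}\qquad(i\geqslant3).
\end{align*}
Discard $\Gamma_{j,i}$ if $u_{j,i}=0$. Give mass $u_{j,i}$ to each interior vertex of $\Gamma_{j,i}$, and mass $\kappa v_j$ to $a_j$ for $j\geqslant1$. The remaining mass, which exceeds $1/2$, goes to $a_0$.

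The coordinates show the following facts.
\begin{itemize}
\item The line $L_{j,i}$ through $a_j$ in direction $i$ consists of $a_j$ and its neighbours on $\Gamma_{j,i}$ and $\Gamma_{j+1,i}$, where these paths exist.
\item Every other line with more than one point is an edge between two interior vertices of a path.
\item Each interior vertex lies on exactly two lines with more than one point.
\end{itemize}
By \eqref{eq:u}, for every $j\geqslant0$,
\begin{equation}\label{eq:heavy}
\sum_i\Pi(L_{j,i}\setminus\{a_j\})=u_j+u_{j+1}\leqslant\Pi(a_j).
\end{equation}

\medskip\noindent\textit{Step 3: the kernels and Assumption~\ref{as:H}.}
For $j\geqslant1$ with $w_{j,i}>0$, put $\lambda_{j,i}:=2K_i^*(w_{j,i})/w_{j,i}\leqslant2^{-11}$, and let $\mu$ be the conditional law on $L_{j,i}$. On this line, $H_i$ moves from $x$ to $y\neq x$ with probability $2\lambda_{j,i}\mu(y)$ if $a_j\in\{x,y\}$, and otherwise stays in place. This kernel $H$ is reversible. It is positive because it stays in place with probability at least $1/2$. On all other lines, $H_i$ makes an exact draw.

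Since $\mu(a_j)\geqslant1/2$ by \eqref{eq:heavy},
\[
\E_\mu(H,h)=2\lambda_{j,i}\,\mu(a_j)\,\mu\big((h-h(a_j))^2\big)\geqslant\lambda_{j,i}\Var_\mu(h).
\]
Also $\Var_\mu(h)\leqslant(1-\mu(a_j))\|h\|_\osc^2$. So $H$, and hence $H^*H$, satisfies a WPI with the function $\min\{1/4,\,1-\mu(a_j)\}\one\{s\lambda_{j,i}<1\}$. On the other lines we use $\frac14\one\{s<1\}$. For $s\geqslant1$, averaging gives
\[
\beta_i(s)\leqslant\sum_{j:\ s\lambda_{j,i}<1}(u_{j,i}+u_{j+1,i}).
\]
Given $v\in(0,1/4]$, take $s=v/(2K_i^*(v))\geqslant1$. Since $K_i^*(w)/w$ is nondecreasing, $s\lambda_{j,i}<1$ forces $w_{j,i}<v$. Then \eqref{eq:u} gives $\beta_i(s)\leqslant v/2$. Hence $(v-\beta_i(s))/s\geqslant K_i^*(v)$, and $K_i^*$ is subordinate to $\beta_i$.

\medskip\noindent\textit{Step 4: Assumption~\ref{as:P}.}
Let $f\in\U$ be nonzero, and put $D:=\E(P^*P,f)$. Define $g_{d+1}:=f$, $g_i:=G_ig_{i+1}$, $\Delta_i:=g_{i+1}-g_i$ and $V:=\sum_i|\Delta_i|$. Then $D=\sum_i\|\Delta_i\|^2$, and $\Delta_i$ has mean zero on every line in direction $i$.

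At an interior vertex at most two of the $\Delta_i$ are nonzero. So the interior vertices contribute at most $2D$ to $\|V\|^2$. At $a_j$, the mean-zero property gives
\[
\Pi(a_j)V(a_j)\leqslant\sum_i\sum_{y\in L_{j,i}\setminus\{a_j\}}\Pi(y)|\Delta_i(y)| .
\]
By Cauchy--Schwarz and \eqref{eq:heavy}, $\Pi(a_j)V(a_j)^2\leqslant\sum_i\sum_{y\in L_{j,i}}\Pi(y)\Delta_i(y)^2$. For fixed $i$ the lines $L_{j,i}$ are disjoint, so these terms sum to at most $D$. Thus $\|V\|^2\leqslant3D$.

If $xy$ is an edge in direction $i$, then $g_i(x)=g_i(y)$, and so $|f(x)-f(y)|\leqslant V(x)+V(y)$. Let $\omega_{j,i}$ be the oscillation of $f$ on $\Gamma_{j,i}$. A path has at most four edges, so Cauchy--Schwarz with weights $(1,2,2,2,1)$ gives $\omega_{j,i}^2\leqslant14\sum_{x\in\Gamma_{j,i}}V(x)^2$. Using \eqref{eq:heavy} again,
\[
S:=\sum_{j,i}u_{j,i}\,\omega_{j,i}^2\leqslant14\|V\|^2\leqslant42D .
\]

We finish with a discrete Hardy inequality, as is usual for birth--death chains \cite{Miclo}. Let $h:=f-f(a_0)$, so that $|h|\leqslant1$. At an interior vertex of $\Gamma_{j,i}$ we have $h^2\leqslant2h(a_j)^2+2\omega_{j,i}^2$. Since $u_j\leqslant\kappa v_j$,
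\begin{equation}\label{eq:var}
v:=\|f\|^2\leqslant\|h\|^2\leqslant7\kappa\sum_{j\geqslant1}v_jh(a_j)^2+6S .
\end{equation}
Choose $J\geqslant1$ with $v_{J+1}<v\leqslant v_J$, and put $R:=v_J/K_0^*(v_J)\geqslant2^{12}$. Let $\delta_l:=|f(a_l)-f(a_{l-1})|$. Then $\sum_lu_l\delta_l^2\leqslant S$, and Cauchy--Schwarz gives $h(a_j)^2\leqslant2\sum_{l=1}^j2^{j-l}\delta_l^2$. For $l\leqslant J$, \eqref{eq:u} gives $v_l\leqslant\frac{64}3Ru_l$. Therefore
\[
\sum_{j=1}^Jv_jh(a_j)^2\leqslant4\sum_{l=1}^Jv_l\delta_l^2\leqslant\tfrac{256}3RS,\qquad\sum_{j>J}v_jh(a_j)^2\leqslant\tfrac43v .
\]
Substituting in \eqref{eq:var}, we get
\[
v\leqslant(25088\,\kappa R+252)D+10\kappa v\leqslant\tfrac12RD+\tfrac12v .
\]
Hence $D\geqslant v/R\geqslant K_0^*(v)$, as required.

\medskip\noindent\textit{Step 5: the lower bound.}
Let $j\geqslant1$. By \eqref{eq:u}, the update $H_i$ leaves $a_j$ with probability at most $K_i^*(w_{j,i})/(\kappa v_j)$. So the probability of leaving $a_j$ during any $d$ consecutive updates is at most
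\[
q_j:=\frac{K_H^*(w_j)}{\kappa v_j}=\frac{K^*(v_j)}{\kappa v_j}\leqslant\frac12 .
\]
Fix $n\geqslant1$, and now let $J$ be the least index with $v_J\leqslant F^{-1}(2^{22}n)$. Then $J\geqslant2$ and $v_J>F^{-1}(2^{22}n)/4$. Moreover,
\[
2^{22}n\leqslant F(v_J)\leqslant\log4\,\sum_{j=2}^J\frac{v_j}{K^*(v_j)},
\]
so $\sum_{j=1}^J1/q_j\geqslant40n$.

Start the chain at $a_J$, and let $T_j$ be the number of single-component updates until it first reaches $a_j$. The chain moves only along edges of the paths, so it reaches $a_{j-1}$ only after $a_j$. Given the past at time $T_j$, the variable $(T_{j-1}-T_j)/d$ stochastically dominates a geometric variable $N_j$ with $\mathbb P(N_j\geqslant l)=(1-q_j)^l$. We have
\[
\mathbb E\,e^{-N_j/n}=\Big(1+(1-e^{-1/n})\frac{1-q_j}{q_j}\Big)^{-1}\leqslant\Big(1+\frac1{4nq_j}\Big)^{-1}.
\]
Successive conditioning gives $\mathbb E\,e^{-T_0/(dn)}\leqslant\big(1+\sum_{j\leqslant J}1/(4nq_j)\big)^{-1}\leqslant1/11$. Hence
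\[
Q^n(a_J,\{a_0\})\leqslant\mathbb P(T_0\leqslant dn)\leqslant e/11<1/4 .
\]
Take $f=\one_{\{a_0\}}-\Pi(a_0)\in\U$. Since $\Pi(a_0)\geqslant1/2$, we conclude that
\[
\gamma_Q(n)\geqslant\Pi(a_J)\,|Q^nf(a_J)|^2\geqslant\frac{\kappa v_J}{16}\geqslant2^{-22}F^{-1}(2^{22}n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exponent}]
Let $v_t:=\varepsilon^{1-\frac12(1-1/k)^t}$ and $r_t:=(v_{t+1}/v_t)^{1/2}<1$, so that $v_tr_t^{2k}=\varepsilon$. Define probability measures $\mu_1,\mu_2$ on $\{0,\dots,j\}\cup\{*\}$ by
\[
\mu_1(0)=\mu_2(0)=\varepsilon^{1/4},\qquad\mu_1(l+1)=r_{2l+1}^2\mu_1(l),\qquad\mu_2(l+1)=r_{2l}^2\mu_2(l),
\]
with the remaining mass on $*$. For small $\varepsilon$, this mass is at least $3/4$. Take $\Pi=\mu_1\otimes\mu_2$, so that $\gamma_P(1)=0$. The points $p_t:=(\lfloor t/2\rfloor,\lceil t/2\rceil)$, $0\leqslant t\leqslant2j$, have mass $v_t$. The pairs $\{p_t,p_{t+1}\}$ lie on $2j$ distinct lines, and we use exact draws on all other lines.

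On the line through $p_t$ and $p_{t+1}$, let $\mu$ be the conditional law, $\alpha:=\mu(p_t)\leqslant1/4$ and $r:=r_t$. Define $\phi(p_t)=r$, $\phi(p_{t+1})=1$, $\phi(*)=-r(1+r)\alpha/\mu(*)$, and $\phi=0$ elsewhere. Then
\[
\mu(\phi)=0,\qquad|\phi(*)|\leqslant4r\alpha,\qquad\mu(\phi_+)\leqslant2r\alpha,\qquad\mu(\phi^2)\leqslant4r^2\alpha .
\]
Therefore
\[
H(x,y):=\mu(y)\Big(1+\frac{\phi(x)\phi(y)}{4r\alpha}\Big)
\]
is a reversible positive Markov kernel, with $H(p_{t+1},p_t)\geqslant1/4$. It satisfies $H\phi=\lambda\phi$ for some $\lambda\in[0,r]$.

If $\|h\|_\osc\leqslant1$, then $|\mu(\phi h)|\leqslant2r\alpha$. Since $H^kh-\mu(h)=\lambda^{k-1}\phi\,\mu(\phi h)/(4r\alpha)$, we get $\|H^kh-\mu(h)\|_\mu^2\leqslant r^{2k}\alpha$. After weighting by its mass, this line contributes at most $r^{2k}v_t=\varepsilon$ to $\gamma_H(k)$. Hence $\gamma_H(k)\leqslant2j\varepsilon$.

Following the points $p_{2j},\dots,p_0$ shows that $Q^j(p_{2j},\{p_0\})\geqslant4^{-2j}$. For small $\varepsilon$ we have $v_0\leqslant4^{-2j}/2$, and the function $\one_{\{p_0\}}-v_0$ gives $\gamma_Q(j)\geqslant4^{-4j-1}v_{2j}$.
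\end{proof}

\subsection{Proofs for Section~\ref{sec:nig}}\label{app:nig}
We use three known results.
\begin{enumerate}
\item[(a)] RWM with Gaussian increments is a positive kernel \cite[Lemma 3.1]{Bax}.
\item[(b)] For the target $\mathcal N(0,1)$ and increments $\mathcal N(0,h^2)$, the spectral gap of RWM is at least $c_0h^2e^{-2h^2}$, with $c_0>0$ universal \cite[Theorem 1]{ALPW2}.
\item[(c)] The exact sampler for the target of Section~\ref{sec:nig} satisfies $\E(P^*P,f)\geqslant c\Var(f)$ for some $c>0$ and all $f\in\mathrm L^2(\Pi)$ \cite[Lemma 5.2]{GRW}.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:gaps}]
Let $q_h$ be the $\mathcal N(0,h^2)$ density. For a target density $\mu$, the Dirichlet form of RWM is
\[
\frac12\iint(f(x)-f(y))^2\min\{\mu(x),\mu(y)\}\,q_h(x-y)\,\mathrm dx\,\mathrm dy .
\]
For $h\geqslant h_0$ we have $q_h\geqslant(h_0/h)q_{h_0}$, and hence
\begin{equation}\label{eq:gap}
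\mathrm{Gap}(h)\geqslant(h_0/h)\,\mathrm{Gap}(h_0).
\end{equation}
After rescaling, $H_{2|\tau}$ has target $\mathcal N(0,1)$ and $h=\sigma_2\sqrt\tau$. Its bound follows from (b) for $h\leqslant1$, and from \eqref{eq:gap} with $h_0=1$ otherwise.

Similarly, $H_{1|\xi}$ has the standard exponential target and $h=\sigma_1(\theta+\xi^2/2)\geqslant h_0:=\sigma_1\theta$. By \eqref{eq:gap}, it suffices to show that $\mathrm{Gap}(h_0)>0$. Let $U_l$ be independent and uniform on $[l,l+1)$, and put $d_l:=\mathbb E(f(U_{l+1})-f(U_l))^2$. The Dirichlet form is at least $e^{-2}q_{h_0}(2)\sum_{l\geqslant0}e^{-l}d_l$. On the other hand, Jensen's inequality and weighted Cauchy--Schwarz give
\begin{align*}
\Var_\mu(f)&\leqslant\sum_{k\geqslant0}e^{-k}\,\mathbb E\big(f(U_k)-\mathbb Ef(U_0)\big)^2\\
&\leqslant d_0+\sum_{k\geqslant1}e^{-k}\sum_{l<k}2^{k-l}d_l\leqslant C\sum_{l\geqslant0}e^{-l}d_l ,
\end{align*}
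where the last step uses $2<e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nig}]
By (a), a conditional kernel with gap at least $\lambda$ satisfies the WPI in Assumption~\ref{as:H} with the function $\frac14\one\{s\lambda<1\}$. Lemma~\ref{lem:gaps} and the marginal laws of $\xi$ and $\tau$ give
\begin{align*}
\beta_1(s)&\leqslant\Pi(\theta+\xi^2/2>cs)=O(s^{-1/2}),\\
\beta_2(s)&\leqslant\Pi\big(\tau<1/(cs)\big)+\Pi(\tau>c^2s^2)=O(s^{-1/2}).
\end{align*}
The upper bound follows from (c) and Corollary~\ref{cor:poly}.

For the lower bound, fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $[1,4]$ and equal to $1$ on $[2,3]$. For $R\geqslant1$, let $g(\tau,\xi):=\one\{\tau\leqslant R^{-2}\}\,\psi(\xi/R)$. We claim that, for some $C_0\geqslant1$ independent of $R$,
\begin{equation}\label{eq:sub}
H_ig\geqslant g-C_0R^{-2}\quad\text{pointwise},\qquad i=1,2 .
\end{equation}
Only points with $g>0$ need checking, so let $\tau\leqslant R^{-2}$ and $R\leqslant\xi\leqslant4R$.

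The update $H_1$ lowers $g$ only if it accepts an increase of $\tau$. This has probability at most $(2\pi\sigma_1^2)^{-1/2}\int_0^\infty e^{-zR^2/2}\,\mathrm dz=O(R^{-2})$.

For $H_2$, let $Z\sim\mathcal N(0,\sigma_2^2)$ be the increment and $\alpha$ its acceptance probability. Put $\Delta:=\psi((\xi+Z)/R)-\psi(\xi/R)$, so that
\[
H_2g-g=\mathbb E\Delta-\mathbb E[(1-\alpha)\Delta].
\]
The first term is $O(R^{-2})$ by Taylor's theorem, since $\mathbb EZ=0$. So is the second, because $|\Delta|\leqslant\|\psi'\|_\infty|Z|/R$ and $1-\alpha\leqslant\tau(|\xi Z|+Z^2/2)\leqslant(4|Z|+Z^2)/R$. This proves \eqref{eq:sub}.

Iterating gives $Q^ng\geqslant g-2C_0nR^{-2}$. Choose $R^2=4C_0n$, so that $Q^ng\geqslant1/2$ on the rectangle $(0,R^{-2}]\times[2R,3R]$. This rectangle has area $1/R$, and the unnormalized density on it is at least $e^{-\theta-9/2}$. For large $n$ we also have $\Pi(g)\leqslant\Pi(\xi\geqslant R)\leqslant1/4$. Hence
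\[
\gamma_Q(n)\geqslant\|Q^ng-\Pi(g)\|^2\gtrsim1/R\gtrsim n^{-1/2}.
\]
Since $\gamma_Q$ is nonincreasing, the bound extends to all $n\geqslant1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ALPW} C. Andrieu, A. Lee, S. Power and A. Q. Wang. Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \textit{Ann. Statist.} 50, 2022.
\bibitem{ALPW2} C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \textit{Ann. Appl. Probab.} 34, 2024.
\bibitem{ARZ} F. Ascolani, G. O. Roberts and G. Zanella. Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv preprint, 2024.
\bibitem{Bax} P. H. Baxendale. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. \textit{Ann. Appl. Probab.} 15, 2005.
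\bibitem{CLM} I. Chlebicka, K. {\L}atuszy\'nski and B. Miasojedow. Solidarity of Gibbs samplers: the spectral gap. \textit{Ann. Appl. Probab.} 35, 2025.
\bibitem{Dubail} B. Dubail. Flow Poincar\'e inequalities for non-reversible Markov chains and application to persistent Metropolis chains. arXiv:2612.14512, 2026.
\bibitem{GM} J. Gaitonde and E. Mossel. Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136, 2024.
\bibitem{Gao} J. Gao. Quantum union bounds for sequential projective measurements. \textit{Phys. Rev. A} 92, 052331, 2015.
\bibitem{GRW} M. Gao, G. O. Roberts and A. Q. Wang. Weak Poincar\'e inequalities for two-component deterministic-scan Metropolis-within-Gibbs samplers. arXiv:2602.14692, 2026.
\bibitem{GS} A. E. Gelfand and A. F. M. Smith. Sampling-based approaches to calculating marginal densities. \textit{J. Amer. Statist. Assoc.} 85, 1990.
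\bibitem{Kwon} Y. Kwon. Cost comparisons for random and deterministic scans in component-wise Markov chains. arXiv:2610.01121, 2026.
\bibitem{KJQ} Y. Kwon, G. Jones and Q. Qin. Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229, 2026.
\bibitem{Miclo} L. Miclo. An example of application of discrete Hardy's inequalities. \textit{Markov Process. Related Fields} 5, 1999.
\bibitem{OV} R. O'Donnell and R. Venkateswaran. The quantum union bound made easy. In \textit{Symposium on Simplicity in Algorithms}, 2022.
\bibitem{Paulin} D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. \textit{Electron. J. Probab.} 20, 2015.
\bibitem{PRSW} S. Power, D. Rudolf, B. Sprungk and A. Q. Wang. Weak Poincar\'e inequality comparisons for ideal and hybrid slice sampling. arXiv:2402.13678, 2024.
\bibitem{Qin} Q. Qin. On spectral gap decomposition for Markov chains. arXiv:2504.01247, 2025.
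\bibitem{QJW} Q. Qin, N. Ju and G. Wang. Spectral gap bounds for reversible hybrid Gibbs chains. arXiv:2312.12782, 2023.
\bibitem{RW} M. R\"ockner and F.-Y. Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \textit{J. Funct. Anal.} 185, 2001.
\bibitem{XZ} J. Xu and L. Zikatanov. The method of alternating projections and the method of subspace corrections in Hilbert space. \textit{J. Amer. Math. Soc.} 15, 2002.
\end{thebibliography}

\end{document}
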